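\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\title{The Price of Degree Three:\\ Optimal Reduction of Vertex Models on Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pfaffian series of Chertkov, Chernyak and Teodorescu applies to a planar binary model after every vertex has been replaced by a planar network of degree-three vertices. The number $N$ of these vertices sets the size of the Pfaffians. The number $t$ of triplets, i.e. vertices at which three loop edges can meet, sets the length of the series. We find the optimal cost of the replacement for a vertex function of degree $n$, when real weights of either sign are allowed. Every function is realized exactly with $(2/5+o(1))2^n$ vertices, and almost every function needs that many, even without planarity. More generally, the optimal trade-off is $3N/2+t=2^n$ with $t\le N$, up to errors $o(2^n)$ in $N$ and $t$. If size is ignored, the least number of triplets is $1+\lceil\log_2R\rceil$, where $R$ counts the Pfaffian (matchgate) summands needed in each parity. The only exceptions are the even Pfaffian functions, which need no triplets. The worst case is $t=n-2\log_2n+O(1)$.
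\end{abstract}

\section{Introduction}

A {\it vertex-function model} has a binary variable on each edge of a graph and a factor at each vertex. {\it Loop Calculus} \cite{CC} expands its partition function around a solution of the Belief Propagation (BP) equations. On a planar graph of degree three the expansion can be re-summed. Using the dimer methods of Kasteleyn and Fisher \cite{KF}, Chertkov, Chernyak and Teodorescu \cite{CCT} wrote it as a series of Pfaffians, one for each even set of triplets. The series was later turned into an approximate inference algorithm \cite{GKC}.

Vertices of higher degree are handled in the Appendix of \cite{CCT}, which splits them recursively and supports the splitting by a count of parameters. The cost of the whole method depends on this step, and the step is far from unique. In this paper we ask for the best way to perform it. How small can the Pfaffians be made, and how few of them are needed?

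The first question resembles circuit synthesis. Lupanov \cite{Lup} found the asymptotically optimal size of Boolean circuits, and planar circuits were studied by McColl and Paterson \cite{MP}. Planar Ising models with fields emulate arbitrary spin systems with polynomial overhead \cite{DC}. For exact realization of a table of $2^n$ numbers, the closest results known to us concern the preparation of quantum states. For even $n$, the circuits of Plesch and Brukner \cite{PB} use about $\frac{23}{24}2^n$ CNOT gates. This gives a non-planar network with about $\frac{23}{12}2^n$ vertices of degree three. No improvement of such circuits can bring the constant below $1/2$, since a CNOT gate with its one-qubit unitaries adds at most four real parameters.

The second question is related to holographic algorithms \cite{Val}. The vertex functions for which a single Pfaffian suffices are known as matchgates, or Wick vertices \cite{CG,Bra,Easy}. Other functions can be expanded into sums of matchgates \cite{CX}, and the least number of terms is called the Gaussian rank \cite{CS}. A network with few triplets gives a short sum of this kind. We are not aware of an earlier converse. In a related direction, the minimum cuts between $k$ terminals of a planar graph are known to have exponentially many degrees of freedom \cite{KPZ}.

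\subsection{Outline of the Results}

We answer both questions for networks with real weights of either sign. Every sum of matchgates turns out to be the Pfaffian series of one planar network, with logarithmically many triplets. This gives an exact formula for the least number of triplets. We then show that, up to gauge transformations, a degree-three vertex carries at most $3/2$ parameters, and a triplet at most one more. Asymptotically all of these parameters can be used, on one planar graph that serves every function of the given degree. The resulting constant is $2/5$.

Sections \ref{s:net} and \ref{s:pf} contain the definitions and the precise statements. Section \ref{s:short} treats the length of the series, and Section \ref{s:small} the size of the network. Open problems are listed in Section \ref{s:fut}. Some standard graphical transformations are proved in the Appendix.

\subsection{Networks of Degree Three}
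\label{s:net}

A {\it vertex function} of degree $n$ is a real table $F(S)$, $S\subseteq[n]=\{1,\dots,n\}$. The legs of the vertex are numbered in cyclic order, and $S$ is the set of colored legs. In Loop Calculus, $F(S)$ is the factor which the vertex contributes to a generalized loop that uses the legs $S$.

A {\it network} is a graph with $N$ vertices of degree three and $n$ dangling legs, together with a function at each vertex and an overall constant. Self-loops and multiple edges are allowed. The network {\it realizes} the function obtained by summing the product of these factors over all colorings of the internal edges. It is {\it planar} if it is drawn in a disc without crossings, with the legs reaching the boundary in their cyclic order.

A network is in {\it loop form} if every vertex $a$ has the weights found in the Loop Series:
\[
1,\quad 0,\quad \mu_{a;ee'},\quad \nu_a
\]
for no colored edge, one colored edge, two colored edges $e,e'$, and three colored edges, respectively. We call $a$ a {\it triplet} if $\nu_a\ne0$, and write $t$ for the number of triplets. A closed planar network in loop form with $t\ge1$ is evaluated in \cite{CCT} as a sum of $2^{t-1}$ Pfaffians, each of order at most $3N$.

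It is often convenient to read a network from left to right, as a product of matrices acting on horizontal wires. Let $|0\rangle$ and $|1\rangle$ be the uncolored and colored states of a wire, and put
\[
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Y=XZ .
\]
For $P,Q\in\{\pm X,\pm Y\}$, the matrix $1+P\otimes Q$ on two adjacent wires is a {\it rung}. It consists of one vertex on each wire and an edge joining them. The vertices act as the identity when this edge is uncolored, and as $P$ and $Q$ when it is colored. Both are in loop form, with $\nu=0$.

\subsection{Pfaffian Functions and Main Statements}
\label{s:pf}

We call $F$ a {\it Pfaffian function} if
\begin{equation}
F(S)=\Pf A_{S\cup I}
\label{pf}
\end{equation}
for some real skew-symmetric matrix $A$, indexed by $[n]$ followed by a finite set $I$. The subscript denotes a principal submatrix, and Pfaffians of odd order are zero. These are the matchgates of \cite{Val,CG,Bra}. Each of them is {\it even} or {\it odd}, i.e. supported on sets $S$ of one parity.

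Any $F$ is the sum of an even part and an odd part. Let $R(F)$ be the least $R$ such that each of the two parts is a sum of at most $R$ Pfaffian functions. Below, ``almost every'' refers to Lebesgue measure on the tables $F$, and all implied constants are absolute.

\begin{theorem}\label{t:short}
An even Pfaffian function is realized by a planar network in loop form without triplets. For any other $F$, the least number of triplets in a planar network in loop form realizing $F$ is exactly
\[
1+\lceil\log_2R(F)\rceil .
\]
This number is at most $n-2\log_2n+O(1)$ for every $F$. It is at least $n-2\log_2n-O(1)$ for almost every $F$, even if the basis on each leg may be changed first.
\end{theorem}

\begin{theorem}\label{t:small}
(i) For almost every $F$, any network realizing $F$, planar or not, satisfies $\frac52N\ge2^n-4n-1$. If it is in loop form, then also $\frac32N+t\ge2^n-n-1$.

(ii) For every $\rho\in[0,1]$, every $F$ is realized by a planar network in loop form, with real weights, such that
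\[
N\le\Big(\frac{2}{3+2\rho}+\varepsilon_n\Big)2^n,\qquad
t\le\Big(\frac{2\rho}{3+2\rho}+\varepsilon_n\Big)2^n,\qquad
\varepsilon_n=O\Big(\frac{\log^{3/2}n}{\sqrt n}\Big).
\]
The graph of the network depends only on $n$ and $\rho$.
\end{theorem}

At $\rho=1$ the size is $(2/5+o(1))2^n$, so planarity costs nothing to leading order. At $\rho=0$ the size is $(2/3+o(1))2^n$, which is optimal among networks in loop form with $o(2^n)$ triplets. In particular, for large $n$ and almost every $F$, the smallest network does not give the shortest series.

\section{The Shortest Pfaffian Series}
\label{s:short}

We use three facts, which are proved in the Appendix.
\begin{itemize}
\item[(F1)] A planar network of Pfaffian functions realizes a Pfaffian function. The even and odd parts of a vertex in loop form are Pfaffian.
\item[(F2)] The Pfaffian functions are exactly the functions $c\,\Pf A_{S\triangle B}$, where $c\in\mathbb R$, $B\subseteq[n]$, and $A$ is a real skew-symmetric $n\times n$ matrix.
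\item[(F3)] Planar networks in loop form without triplets realize the {\it signed crossing} and the {\it source}. The signed crossing lets two edges cross, with a factor $-1$ if both are colored. The source has two legs and forces both to be colored.
\end{itemize}

Take a planar network in loop form, and split each triplet into its even and odd parts. This gives
\begin{equation}
F=\sum_{\Psi\subseteq[t]}F_\Psi ,
\label{series}
\end{equation}
where $\Psi$ is the set of fully colored triplets. By (F1), $F_\Psi$ is Pfaffian, and it has the parity of $|\Psi|$. Hence $F$ is an even Pfaffian function if $t=0$, and $R(F)\le2^{t-1}$ if $t\ge1$.

\subsection{Prescribing All the Terms}
\label{s:prescribe}

For the converse, let $F_\Psi$, $\Psi\subseteq[t]$, be {\it arbitrary} Pfaffian functions with the parities of $|\Psi|$, zero being allowed. We construct a planar network in loop form whose expansion (\ref{series}) has exactly these terms. This proves the formula in Theorem \ref{t:short}.

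The set $I$ in (\ref{pf}) can be enlarged by two without changing the function, by appending a $2\times2$ block of Pfaffian one. We may therefore choose one set $I_0$ of even size such that
\begin{equation}
F_\Psi(S)=\Pf A(\Psi)_{S\cup I_0\cup\Psi}\qquad\text{for all }\Psi .
\label{family}
\end{equation}
Here all the matrices $A(\Psi)$ are indexed by the ordered disjoint union of $[n]$, $I_0$ and $[t]$. We draw a network with signed crossings in two steps.

A) {\it A network for one matrix.} Place the indices on a circle, in order, and join every two by a straight chord, with no three chords concurrent inside the circle. A {\it fork} is a vertex with one root edge and two branches. Its pair weights are $1$ for the root with either branch and $0$ for the two branches, and $\nu=0$. Near each index, merge the incident chords by a planar tree of forks whose root points out of the circle. At most one of these chords can then be colored, and the root is colored exactly when one is.

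The roots at $[n]$ are the legs. The roots at $I_0$ are joined in consecutive pairs by sources. The root at $i\in[t]$, which we call the $i$-th {\it stalk}, ends at a vertex with a small self-loop, zero pair weights and $\nu=1$. These $t$ vertices are the only triplets, and the $i$-th stalk is colored exactly when $i\in\Psi$.

For given $S$ and $\Psi$, the colored chords range over the perfect matchings of $S\cup I_0\cup\Psi$. The sign of a matching in the Pfaffian is $-1$ to the number of its crossings. The network thus produces (\ref{family}), provided that the chord $xy$, $x<y$, can be given the weight $A_{xy}(\Psi)$.

B) {\it Weights that depend on $\Psi$.} Expand
\[
A_{xy}(\Psi)=\sum_{J\subseteq[t]}\hat A_{xy}(J)\,(-1)^{|J\cap\Psi|}.
\]
Replace a short piece of the chord by $2^t$ parallel strands between two trees of forks. Give strand $J$ the weight $\hat A_{xy}(J)$, which is absorbed into the weights of an adjacent vertex.

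The signs are supplied by the finger move of van Kampen \cite{vK}. For each $i\in J$, pull a thin finger out of strand $J$ along a generic arc, and let its tip encircle the $i$-th triplet with its self-loop, inside all earlier tips. The two sides of the finger cross any edge, including the strand itself, the same number of times. These signs cancel. The tip crosses the $i$-th stalk once and crosses nothing else. The move therefore multiplies the weight of the strand by $-1$ if $i\in\Psi$, and has no other effect.

Finally, replace all crossings by the planar networks of (F3). This completes the construction.

For example, an ordinary crossing of two edges is a signed crossing plus a function supported on a single set. It is not Pfaffian, so it needs exactly two triplets.

We also record a consequence for later use. The graph just built depends only on $n$, $t$ and $|I_0|$, and every function is a sum of Pfaffian functions supported on single sets. Hence:
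\begin{itemize}
\item[(F4)] For each $n\le4$, all functions of degree $n$ are realized in loop form on one fixed planar graph.
\end{itemize}

\subsection{The Worst Case}

By (F2), the Pfaffian functions form finitely many polynomial families with $\binom n2+1$ parameters. Changes of basis on the legs add $4n$ parameters. For almost every $F$, and any such change of basis, we therefore have $2R\,(\binom n2+1)+4n\ge2^n$. This is the lower bound.

For the upper bound we use a covering argument familiar from tensor rank \cite{CGG,BT}. A Hamming code padded with free coordinates gives a code of any length $k$, covering radius one, and size $O(2^k/k)$. Take the product of two such codes, of nearly equal lengths adding up to $n-1$, and append a parity bit. The result is a family $\mathcal C$ of $O(2^n/n^2)$ sets of a chosen parity. Every set of that parity is at distance $0$ or $2$ from a member of $\mathcal C$.

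Consider the functions $\sum_{B\in\mathcal C}c_B\Pf (A^B)_{S\triangle B}$. At $c_B=1$, $A^B=0$, their partial derivatives are the indicators of the sets at distance $0$ or $2$ from the sets $B$. They span all functions of the chosen parity, so these sums fill an open set. The family of sums is also closed under scaling. Hence every function of that parity is a difference of two of them, and $R(F)=O(2^n/n^2)$. Theorem \ref{t:short} is proved.

\section{The Smallest Network}
\label{s:small}

\subsection{Counting Parameters}

Fix a graph and, in the case of loop form, a set of $t$ possible triplets. The realized function depends polynomially on the weights. To bound the dimension of the image, it is enough to consider generic complex weights.

In loop form, generic pair weights factor as $\mu_{a;ee'}=x_{a,e}x_{a,e'}$. The realized function then depends only on the product of the $x_{a,e}$ on each edge or leg, on the $t$ ratios $\nu_a/\prod_ex_{a,e}$, and on the overall constant. This makes $(3N+n)/2+t+1$ parameters.

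In a general network, a generic $2\times2\times2$ tensor is a sum of two product tensors. In other words, it is an equality vertex with a matrix on each edge. Up to diagonal factors on both sides, a generic matrix on an internal edge is $1+xX$. The diagonal factors combine into one field at each vertex and an overall constant. With four parameters for each leg, the total is at most $\frac32N+N+4n+1$.

If the number of parameters is below $2^n$, the realized functions lie in a proper algebraic subset. There are countably many graphs, so Theorem \ref{t:small}(i) follows.

The proof of part (ii) occupies the rest of this Section. We assume that $n$ is large, since Theorem \ref{t:short} and its proof cover bounded $n$. There are three steps:
\begin{itemize}
\item[A)] reduce the problem to producing every vector of $\FF_2^n$ as the label of a perturbation;
\item[B)] build a block in which almost every parameter gives a different perturbation;
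\item[C)] tile almost all of $\FF_2^n$ by the labels of copies of the block, and pass cheaply from each copy to the next.
\end{itemize}

\subsection{Ladders and Labels}

A {\it ladder} consists of $n$ wires, which start in the state $|0\cdots0\rangle$ and pass through a sequence of gates. Each gate acts on one wire or on two adjacent wires. The ladder is planar, and the coordinates of its output, times an overall constant, form the table $F$.

Most gates will be rungs. The others are called {\it auxiliary}, and may be arbitrary real matrices, for instance swaps of adjacent wires. By (F4), an auxiliary gate or the start of a wire costs $O(1)$ vertices in loop form.

Some weights of the ladder, and the overall constant, are treated as parameters. Suppose that at one value of the parameters, the {\it base point}, the output is $|0\cdots0\rangle$ and its derivative is onto $\mathbb R^{2^n}$. The outputs then fill a neighborhood of $|0\cdots0\rangle$, and this is enough to realize every $F$. Indeed, if $F(B)\ne0$, apply $X$ to the wires in $B$, then apply $\operatorname{diag}(1,\delta)$ to all wires, and divide by $F(B)$. The result tends to $|0\cdots0\rangle$ as $\delta\to0$, so it is an output for small $\delta>0$. Appending $n$ auxiliary gates undoes the transformation. The function $F=0$ is obtained with a zero constant.

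We compute the derivative at a Clifford circuit, a device also used in \cite{Haf}. A {\it Pauli operator} is a tensor product of matrices $1,X,Y,Z$, up to sign. Modulo signs, these operators form a vector space over $\FF_2$. At our base point every gate will preserve the Pauli operators under conjugation, and the product of all gates will be a nonzero scalar.

Let $C$ be the product of the gates up to some moment. If a Pauli operator $P$ is inserted at that moment, the output becomes
\[
C^{-1}PC\,|0\cdots0\rangle=\pm|\ell(P)\rangle .
\]
We call $\ell(P)\in\FF_2^n$ the {\it label} of the insertion. It is linear in $P$. Passing a gate $g$ replaces the map $\ell$ by $P\mapsto\ell(g^{-1}Pg)$.

An insertion is {\it available} if its output lies in the image of the derivative. For example, a {\it probe} is an auxiliary one-wire gate with free entries, equal to the identity at the base point. It makes $X$, $Y$ and $Z$ available at its position. The overall constant supplies the label $0$. It remains to make every nonzero vector of $\FF_2^n$ the label of an available insertion.

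\subsection{A Block Without Redundant Parameters}
\label{s:block}

The block acts on $w=2m$ adjacent wires and begins with a probe on each. Place tokens $1,\dots,2m$ on the wires. Move the first $m$ tokens past the last $m$ by $m^2$ exchanges of neighbors, so that each token $j\le m$ is exchanged once with each token $k>m$. For an exchange of places $i$ and $i+1$, append the rung
\[
g_i=1+X_iY_{i+1},\qquad g_i^{-1}=\tfrac12(1-X_iY_{i+1}).
\]
This is the base point. The pair weights of all the rungs are parameters. So are the two weights $\nu$ in each of the first $b$ rungs, where $0\le b\le m^2$. Apart from the probes, the block has $2m^2$ vertices and at most $2b$ triplets.

{\it Available insertions.} Rescaling the weight of an edge preserves the loop form. Applied to the two outgoing edges of a rung, this makes $Z_i$ and $Z_{i+1}$ available just after the rung. Applied to its middle edge, it makes $X_iY_{i+1}$ available, because $X_iY_{i+1}g_i=2X_iY_{i+1}-g_i$.

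We claim that, in the first $b$ rungs, all one-wire insertions on the outgoing edges are available. This holds on the incoming edges, by induction or because of the probes. The operators $X_i$ and $Y_{i+1}$ commute with $g_i$, so they remain available after it. Inserting $Y_i$ or $X_{i+1}$ before the rung amounts, up to sign, to inserting $Z_iY_{i+1}$ or $X_iZ_{i+1}$ after it. The derivatives of the rung in its two weights $\nu$ are $\frac12(1-Z_i)Y_{i+1}$ and $\frac12X_i(1-Z_{i+1})$, and
\begin{align*}
2(1-Z_i)Y_{i+1}\,g_i^{-1}&=Y_{i+1}-Z_iY_{i+1}+X_i+Y_i,\\
2X_i(1-Z_{i+1})\,g_i^{-1}&=X_i-X_iZ_{i+1}-Y_{i+1}-X_{i+1}.
\end{align*}
In each line the first three terms are already available. Hence so are $Y_i$ and $X_{i+1}$, which proves the claim.

{\it The insertions are distinct.} Number the wires of the block from $1$ to $w$, and put
\[
\alpha_i=Z_1\cdots Z_{i-1}X_i,\qquad \beta_i=Z_1\cdots Z_{i-1}Y_i .
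\]
These $2w$ operators anticommute, and they form a basis of the Pauli operators of the block. Up to sign, $Z_i=\alpha_i\beta_i$ and $X_iY_{i+1}=\beta_i\beta_{i+1}$. Conjugation by $g_i$ therefore exchanges $\beta_i$ and $\beta_{i+1}$, up to sign, and fixes the other basis elements. Thus the $\beta$'s move as the tokens do.

Just after the exchange of $j\le m$ with $k>m$, token $k$ is in place $i$ and token $j$ in place $i+1$. The first $i$ places hold the set
\[
J=\{1,\dots,j-1\}\cup\{m+1,\dots,k\},\qquad i=|J|=j+k-m-1 .
\]
Write $\beta_J=\prod_{l\in J}\beta_l$. Transported back to the probes, the five insertions become, up to sign,
\begin{gather*}
X_iY_{i+1}\mapsto\beta_j\beta_k,\qquad Z_i\mapsto\alpha_i\beta_k,\qquad Z_{i+1}\mapsto\alpha_{i+1}\beta_j,\\
Y_i\mapsto\alpha_1\cdots\alpha_{i-1}\beta_J,\qquad X_{i+1}\mapsto\alpha_1\cdots\alpha_{i+1}\beta_J .
\end{gather*}
The first three products have degree two, and they are told apart by $j\le m<k$. The last two have odd degree, and they contain $|J|-1$ and $|J|+1$ factors $\alpha$, respectively. Each of the five determines the pair $(j,k)$. We conclude that {\it the block makes $3m^2+2b$ distinct nontrivial Pauli operators available at its probe end.}

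The mirror image of the block is its transpose. It has the rungs $1-X_iY_{i+1}$ in reverse order, followed by the probes. At the base point it is the inverse of the block, up to a scalar. Transposition preserves Pauli operators up to sign, so the mirror image makes the same operators available at its own probe end.

\subsection{Tiling the Labels}
\label{s:tile}

Let $r$ be the largest integer with $K=2^r-1\le n/(8\log_2n)$. Let $m$ be the least integer such that $3m^2+2b\ge K$, where $b=\lfloor\rho m^2\rfloor$. Then
\begin{equation}
(3+2\rho)m^2=K+O(m),\qquad m=\Theta\big(\sqrt{n/\log n}\big).
\label{sizes}
\end{equation}
Choose $K$ of the operators found above, and regard them as distinct nonzero vectors $P_1,\dots,P_K\in\FF_2^{2w}$.

Let $d$ be the largest multiple of $r$ not exceeding $n/2$, and put $q=2^d$. For large $n$,
\begin{equation}
\sqrt q>6K^{K+1},\qquad 2w\le d/2 .
\label{large}
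\end{equation}
Since $K$ divides $q-1$, the $K$-th powers form a subgroup $H$ of index $K$ in $\FF_q^*$. We show that {\it there is an injective $\FF_2$-linear map $\theta:\FF_2^{2w}\to\FF_q$ for which the $\theta(P_j)$ lie in the $K$ different cosets of $H$.} The sets $h\,\theta(\{P_1,\dots,P_K\})$, $h\in H$, then partition $\FF_q^*$. The argument follows Wilson's method for difference families \cite{Wil}.

Identify $\theta$ with a point of $\FF_q^{2w}$, chosen uniformly at random. The values $L_j(\theta)=\theta(P_j)$ are $\FF_q$-linear forms in $\theta$. No two of them are proportional, because their coefficient vectors are distinct nonzero vectors of zeros and ones. Let $\chi$ be a multiplicative character of order $K$, and let $\zeta=e^{2\pi i/K}$. We let all powers of $\chi$, including the trivial one, vanish at $0$. The probability that $\chi(L_j)=\zeta^j$ for all $j$ is
\begin{equation}
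K^{-K}\sum_{a\in\{0,\dots,K-1\}^K}\zeta^{-\sum_j ja_j}\;\mathbb E\prod_j\chi^{a_j}(L_j).
\label{chars}
\end{equation}
For $a=0$ the expectation is at least $1-K/q\ge1/2$.

Now let $a\ne0$. Fix $u$ with all $L_j(u)\ne0$, which is possible since $q>K$. Along the line $\theta+xu$, $x\in\FF_q$, the product in (\ref{chars}) equals $\prod_j\chi^{a_j}(x+c_j)$ times a constant of modulus one, where $c_j=L_j(\theta)/L_j(u)$. The $c_j$ are distinct except with probability at most $K^2/q$.

Weil's bound \cite[Theorem 5.41]{LN} states that $|\sum_x\chi(p(x))|\le(K-1)\sqrt q$ for a monic polynomial $p$ which has at most $K$ distinct roots and is not a $K$-th power. For distinct $c_j$ we apply it to $p=\prod_j(x+c_j)^{a_j}$. Our convention at $0$ alters at most $K\le\sqrt q$ terms, so the sum along the line has modulus at most $K\sqrt q$. The expectation therefore has modulus at most $K/\sqrt q+K^2/q\le2K/\sqrt q$.

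It follows that (\ref{chars}) is at least $\frac12K^{-K}-2K/\sqrt q$. By (\ref{large}) this exceeds $1/\sqrt q$. The probability that $\theta$ is not injective is at most $2^{2w}/q\le1/\sqrt q$. Hence the required map exists.

\subsection{Assembling the Ladder}

All copies of the block act on wires $d-w+1,\dots,d$, which we call the {\it window}. Divide wires $d+1,\dots,n$, the {\it controls}, into consecutive groups of $r$ wires. The last group takes the remainder and has between $r$ and $2r-1$ wires. Identifying each group of coordinates with a finite field, write
\[
\FF_2^n=\FF_q\oplus V,\qquad V=V_1\oplus\cdots\oplus V_s .
\]
For each $j$ choose a linear map $\lambda_j:\FF_2^{2w}\to V_j$ which vanishes on none of $P_1,\dots,P_K$. A random linear map fails with probability at most $K/2^r<1$, so one exists. For $h\in H$ and $v\in V$ put
\[
\ell_{h,v}(P)=\big(h\,\theta(P),\ \lambda_1(P)v_1,\ \dots,\ \lambda_s(P)v_s\big).
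\]
By Section \ref{s:tile}, the vectors $\ell_{h,v}(P_k)$ cover all labels with a nonzero first component. For each pair $(h,v)$ we will place one block, or its mirror image, so that the labels of the window at its probe end are given by $\ell_{h,v}$.

Labels are changed by controlled Pauli operators. For $Q$ not acting on wire $i$, put
\[
\Lambda_i(Q)=\tfrac12(1+X_i)+\tfrac12(1-X_i)\,Q .
\]
Conjugation by $\Lambda_i(Q)$ preserves the Pauli operators. If $P$ does not act on wire $i$, it is sent to $P$ when it commutes with $Q$, and to $X_iP$ otherwise. Moreover, every linear functional on the Pauli operators of the window is the indicator of anticommuting with some $Q$ on the window.

The complete operations used below commute with $X_i$ for every control $i$. Between them, the label of $X_i$ is thus the basis vector $e_i$. Consequently, one operation $\Lambda_i(Q)$ for each wire of the $j$-th group adds any desired $V_j$-valued linear map to the labels of the window. Each $\Lambda_i(Q)$ is implemented by swapping wire $i$ through the window and back, applying the one-wire factors of $Q$ on the way. The whole update takes
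\begin{equation}
O\big(r(w+rj)\big)
\label{update}
\end{equation}
auxiliary gates.

For each $h\in H$ we perform a round of three stages. At the start and at the end of a round, the product of all gates so far is a scalar.

{\it Preparation.} On the first $d$ wires apply $|x\rangle\mapsto|L^{-1}x\rangle$, where $L\in GL_d(\FF_2)$. By Gaussian elimination this is a product of $O(d^2)$ CNOT gates. For each window wire $i$ choose a different wire $i'\le d-w$, and apply $\Lambda_{i'}(X_i)$. The labels of $X_i$ and $Z_i$ are now $Le_i$ and $Le_{i'}$. Since $h\theta$ is injective, $L$ can be chosen to make the labels of the window equal to $\ell_{h,0}$. With the necessary swaps, this takes $O(n^3)$ auxiliary gates.

{\it Sweep.} List the elements of $V$ in a reflected Gray order starting from $0$, a standard economy in circuit synthesis \cite{VMS}. Consecutive elements differ in one component, and the $j$-th component changes at most $2^{-r(j-1)}|V|$ times. For successive $v$, append the block and its mirror image alternately.

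Two consecutive copies, for $v$ and $v'$, meet either at their probe ends or at their opposite ends. In the first case the label maps required there are $\ell_{h,v}$ and $\ell_{h,v'}$. In the second case they are these two maps composed with the same automorphism, namely conjugation by the block. In both cases they differ by a linear map into a single $V_j$, and we insert the corresponding update. By (\ref{update}), the average number of auxiliary gates per copy, probes included, is
\[
w+\sum_{j\ge1}2^{-r(j-1)}\,O\big(r(w+rj)\big)=O(rm).
\]

{\it Cleaning.} Since $|V|$ is even, the blocks and their mirror images occur in pairs. At the base point, each pair merely conjugates the controlled Pauli operators between them into other controlled Pauli operators. In the basis where $X_i=(-1)^{y_i}$ on the controls, the sweep is therefore a scalar times a product of factors $Q^{y_i}$. Collecting the factors with the same control turns it into a scalar times $(-1)^{\phi(y)}\prod_iQ_i^{y_i}$, where $\phi$ has degree at most two. This is a product of $O(n^2)$ gates on at most two wires. We undo it, and then the preparation, with $O(n^3)$ auxiliary gates.

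Only the labels $(0,v)$ are still missing. For each of them, fix a window wire $k$ and apply $\Lambda_i(X_k)$ for all controls $i$ at which the binary vector $v$ has a one. The label of $Z_k$ becomes $(0,v)$. Place a probe on wire $k$ and undo these operations. This takes $O(n^2)$ auxiliary gates.

All labels are now available, so the ladder, with $n$ final auxiliary gates, realizes every $F$. It contains $|H||V|\le2^n/K$ copies of the block. Outside the sweeps there are $O(n^32^d+n^22^{n-d})=2^{n/2}n^{O(1)}$ gates. Hence
\[
N\le\frac{2^n}{K}\big(2m^2+O(rm)\big),\qquad
t\le\frac{2^n}{K}\big(2\rho m^2+O(rm)\big).
\]
By (\ref{sizes}), these are the bounds of Theorem \ref{t:small}(ii), with $\varepsilon_n=O(r/m)$. By (F4), the graph does not depend on $F$. The proof is complete.

\section{Further Challenges}
\label{s:fut}

\begin{itemize}
\item Our weights have both signs. This is harmless for the Pfaffian series, but the new vertices need not have a probabilistic meaning. A polynomial map which is onto has full rank at generic points, including points where all $\mu$ and $\nu$ are small. There the spin factors $1+\sum\mu_{a;ee'}\sigma_e\sigma_{e'}+\nu_a\sigma_e\sigma_{e'}\sigma_{e''}$ are positive. Thus a nonempty open set of functions is realized at the same cost with positive factors. We do not know whether this is possible for {\it every} positive function of $n$ spins.

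\item Theorem \ref{t:small} determines the trade-off only up to $o(2^n)$ triplets, while Theorem \ref{t:short} needs at most $n+O(1)$. Can the size $(2/3+o(1))2^n$ be reached with $O(n)$ triplets?

\item The graph of Section \ref{s:small} is built combinatorially, but its weights come from the inverse function theorem. It would be useful to compute them in time nearly linear in $2^n$, with control of the precision.
\end{itemize}

\appendix
\section{Elementary Graphical Transformations}

The facts (F1)--(F3) are standard in the theory of matchgates \cite{CG,Bra}. We include proofs over the real numbers and in our conventions.

In (\ref{pf}), the indices of $I$ may be placed anywhere among the legs. Moving one of them past leg $j$ changes the sign exactly when $j\in S$, and negating row and column $j$ compensates for this. Appending a $2\times2$ block to $I$ multiplies the function by any desired constant.

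\medskip
{\it Proof of (F1).} By sweeping a line across the drawing, any planar network is built with two operations. The first inserts a new function, possibly a bent wire, between two consecutive legs or at an end. For this we take the direct sum of the matrices. No sign arises, because the new indices are consecutive and contribute only when an even number of them is present. The second operation joins consecutive legs $j$ and $j+1$. For this we make the two indices adjacent, transfer them to $I$, and add $1$ to $A_{j,j+1}$. The new Pfaffian is the sum of the old values with both legs colored and with neither colored.

A wire is Pfaffian, with $A_{12}=1$ and $I$ empty. The even part of a vertex in loop form is Pfaffian, with the pair weights as entries of $A$. Its odd part is $\nu$ times a product of three functions which each force one leg to be colored. These are Pfaffian with $|I|=1$.

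\medskip
{\it Proof of (F2).} The function of two legs which forces exactly one of them to be colored is Pfaffian: join one index of $I$ to both legs with weight $1$. Attaching it to the legs in $B$ shows that the substitution $S\mapsto S\triangle B$ preserves Pfaffian functions. All functions listed in (F2) are therefore Pfaffian. Conversely, such a substitution brings a nonzero Pfaffian function to the case $F(\emptyset)=\Pf A_I\ne0$. Then $F(S)=\Pf A_I\cdot\Pf A'_S$, where $A'$ is the Schur complement of $A_I$.

\medskip
{\it Proof of (F3).} The matrix
\[
\tfrac12\,(Z\otimes1)(1+X\otimes Y)(1-Y\otimes X)
\]
fixes $|00\rangle$, exchanges $|01\rangle$ and $|10\rangle$, and negates $|11\rangle$. It is the signed crossing, and it consists of two rungs, an edge weight $-1$ and a constant.

For the source, take two vertices with one leg each and join them by two edges $e,e'$. At both vertices give weight $1$ to the pair formed by the leg and $e$, and weight $0$ to the pair formed by the leg and $e'$. Give the pair $e,e'$ weight $1$ at one vertex and $-1$ at the other. The realized function is $1-1=0$ with no leg colored, $0$ with one leg colored, and $1$ with both.

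\begin{thebibliography}{99}
\bibitem{CC} M. Chertkov and V. Y. Chernyak, Loop series for discrete statistical models on graphs, J. Stat. Mech. (2006) P06009.
\bibitem{KF} P. W. Kasteleyn, J. Math. Phys. 4 (1963) 287; M. E. Fisher, J. Math. Phys. 7 (1966) 1776.
\bibitem{CCT} M. Chertkov, V. Y. Chernyak and R. Teodorescu, Belief propagation and loop series on planar graphs, arXiv:0802.3950.
\bibitem{GKC} V. G\'omez, H. J. Kappen and M. Chertkov, Approximate inference on planar graphs using loop calculus and belief propagation, arXiv:0901.0786.
\bibitem{Lup} O. B. Lupanov, A method of circuit synthesis, Izv. VUZ Radiofiz. 1 (1958) 120.
\bibitem{MP} W. F. McColl and M. S. Paterson, The planar realization of Boolean functions, Inform. Process. Lett. 24 (1987) 165.
\bibitem{DC} G. De las Cuevas and T. S. Cubitt, Simple universal models capture all classical spin physics, Science 351 (2016) 1180; T. Reinhart, B. Engel and G. De les Coves, arXiv:2407.13428.
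\bibitem{PB} M. Plesch and \v C. Brukner, Quantum-state preparation with universal gate decompositions, Phys. Rev. A 83 (2011) 032302.
\bibitem{Val} L. G. Valiant, Holographic algorithms, SIAM J. Comput. 37 (2008) 1565.
\bibitem{CG} J.-Y. Cai and A. Gorenstein, Matchgates revisited, arXiv:1303.6729.
\bibitem{Bra} S. Bravyi, Contraction of matchgate tensor networks on non-planar graphs, arXiv:0801.2989.
\bibitem{Easy} V. Y. Chernyak and M. Chertkov, Planar graphical models which are easy, arXiv:0902.0320.
\bibitem{CX} R. Curticapean and M. Xia, Parameterizing the permanent: genus, apices, minors, evaluation mod $2^k$, Proc. FOCS 2015.
\bibitem{CS} J. Cudby and S. Strelchuk, Gaussian decomposition of magic states for matchgate computations, arXiv:2307.12654.
\bibitem{KPZ} N. Karpov, M. Pilipczuk and A. Zych-Pawlewicz, An exponential lower bound for cut sparsifiers in planar graphs, arXiv:1706.06086.
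\bibitem{vK} E. R. van Kampen, Komplexe in euklidischen R\"aumen, Abh. Math. Sem. Univ. Hamburg 9 (1933) 72.
\bibitem{CGG} M. V. Catalisano, A. V. Geramita and A. Gimigliano, Ranks of tensors, secant varieties of Segre varieties and fat points, Linear Algebra Appl. 355 (2002) 263.
\bibitem{BT} G. Blekherman and Z. Teitler, On maximum, typical and generic ranks, Math. Ann. 362 (2015) 1021.
\bibitem{Haf} J. Haferkamp, P. Faist, N. B. T. Kothakonda, J. Eisert and N. Yunger Halpern, Linear growth of quantum circuit complexity, Nature Phys. 18 (2022) 528.
\bibitem{Wil} R. M. Wilson, Cyclotomy and difference families in elementary abelian groups, J. Number Theory 4 (1972) 17.
\bibitem{LN} R. Lidl and H. Niederreiter, {\it Finite Fields}, Cambridge University Press, 1997.
\bibitem{VMS} J. J. Vartiainen, M. M\"ott\"onen and M. M. Salomaa, Efficient decomposition of quantum gates, Phys. Rev. Lett. 92 (2004) 177902.
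\end{thebibliography}

\end{document}
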